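# LIMITS OF MULTITHREADED DIMENSION REDUCTION FOR POSITIVE AND NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fliege's multithreaded coincidence condition certifies that $n$ given new facilities of a minisum location problem can be merged with one further facility. It asks for an ordering of the facilities and a solution of a linear system. For a symmetric weak metric and nonnegative weights, one maximal flow finds both. We show that for weights of both signs it is strongly NP-complete to decide whether the condition can be fulfilled. We then consider solutions with prescribed signs, assuming that the edges leaving the group have nonnegative weights. Every merger that is valid for all symmetric weak metrics has such a solution once the attraction inside the group is multiplied by $n$, and no factor below $n-1$ has this property. For every $\varepsilon>0$, it is NP-hard to approximate the smallest sufficient factor within $n^{1-\varepsilon}$. The same bounds hold for the congestion of up\*/down\* routing with a prescribed root. These bounds concern a single application of the condition.

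**Key words.** facility location, coincidence conditions, dimension reduction, negative weights, NP-completeness, up\*/down\* routing

**AMS subject classifications.** 90B80, 90B85, 90C35, 68Q17

The coincidence condition of [3] has a combinatorial part, the choice of an ordered partition. For nonnegative weights, Fliege [4, Theorems 3.3 and 3.4] finds a suitable partition in polynomial time whenever one exists. He works with sign constraints on the unknowns and conjectures that a change of the partition often makes up for them [4, Example 3.1]. For arbitrary weights he obtains a flow test that is only sufficient [4, § 4].

In this paper we determine how much of the nonnegative theory can be carried over. The conjecture holds for all instances with nonnegative weights (Proposition 2.1). If negative weights occur inside the group and the sign constraints are extended to them, the best partition loses a factor between $n-1$ and $n$ in the worst case (Theorems 2.4 and 2.6). A nearly best partition is NP-hard to find (Theorem 2.7). Without sign constraints, the existence of a suitable partition is NP-complete (Theorem 3.3).

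## 1. Preliminaries.

### 1.1. The Problem.

Let $F$ be a finite set of facilities, consisting of existing ones and a set $V$ of new ones. Each pair of facilities has a weight $\omega_{fg}=\omega_{gf}\in\mathbb R$, and pairs of nonzero weight are called *edges*. Let $d$ be a *symmetric weak metric* on a set $X$, i.e. a nonnegative symmetric function that vanishes on the diagonal and satisfies the triangle inequality. The objective function is
$$\Psi(x)=\sum_{\{f,g\}}\omega_{fg}\,d(x_f,x_g).$$

Fix a *kernel* $k\in F$ and a *candidate set* $U\subseteq V\setminus\{k\}$ with $|U|=n\ge1$. We call $F_0:=U\cup\{k\}$ the *group* and $S:=F\setminus F_0$ the *shell*. The terms *positive edge* and *negative edge* are reserved for edges inside the group. Edges between $U$ and $S$ are *shell edges*. For a real function $\delta$ on unordered pairs put
$$\Delta(\delta):=\sum_{\{f,g\}\subseteq F_0}\omega_{fg}\delta_{fg}+\sum_{s\in S}\sum_{v\in U}\omega_{sv}(\delta_{sv}-\delta_{sk}).$$
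For $\delta_{fg}=d(x_f,x_g)$, this is the amount by which $\Psi$ decreases when all of $U$ is moved to $x_k$. This *collapse* is *valid* if the decrease is nonnegative for all $X$, $d$ and $(x_f)_{f\in F}$.

A *routing* consists of

- for each negative edge $fg$, paths of positive edges from $f$ to $g$ that carry the total amount $|\omega_{fg}|$, and
- for each $s\in S$, a flow on the positive edges with net outflow $\omega_{sv}$ at every $v\in U$,

such that the absolute amounts on each positive edge add up to at most its weight. If a routing exists, the collapse is valid. To see this, add up the triangle inequalities along the paths and the inequalities $|d(x_s,x_v)-d(x_s,x_f)|\le d(x_f,x_v)$ along the flows.

For $\lambda>0$, let $\omega^\lambda$ arise from $\omega$ by multiplying the weights of all positive edges by $\lambda$. We measure the loss of a coincidence condition by the factor $\lambda$ that it needs in order to accept a valid collapse.

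### 1.2. The Coincidence Condition.

As in [4, § 2], the classes of the partition between kernel and shell are singletons. A *scheme* consists of

1. a linear ordering $<$ of $F_0$ in which $k$ comes first;
2. for each $v\in U$, a nonempty set $C(v)$ of earlier nodes, the *carriers* of $v$;
3. a set $E_s$ of positive edges, which are deleted.

The other nodes before $v$, together with all shell nodes, form the set $P(v)$ of *passengers* of $v$. Let $\omega'$ denote the weights after the deletion.

There is one unknown $\omega_h^{f,v}\in\mathbb R$ for each $v\in U$, $f\in C(v)$ and $h\in P(v)$. All other symbols of this form stand for $0$. For $h\in C(v)\cup P(v)$, the *current weight* is
$$\bar\omega_{hv}:=\omega'_{hv}+\sum_{u>v}\bigl(\omega_h^{v,u}+\omega_v^{h,u}\bigr).$$
A *solution* for $\omega$ is a scheme together with values of the unknowns such that, for all $v\in U$,
$$\sum_{f\in C(v)}\omega_h^{f,v}=\bar\omega_{hv}\qquad(h\in P(v)),\tag{1.1a}$$
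$$\sum_{h\in P(v)}|\omega_h^{f,v}|\le\bar\omega_{fv}\qquad(f\in C(v)).\tag{1.1b}$$
Thus the nodes are removed from last to first. When $v$ is removed, the part $\omega_h^{f,v}$ of the pair $hv$ is passed on to the pair $hf$, and the pair $fv$ pays for this.

This is system (2.2) of [4], with $C(v)=F'_\le(\mathrm{pre}(v),v)$. As there, the edge set $E_\le$ is arbitrary and may contain pairs of weight $0$.

A solution is called *monotone* if
$$\omega_s^{f,v}\ge0\quad(s\in S),\qquad\qquad\omega_h^{f,v}\le0\quad(h\in F_0).\tag{1.2}$$
Only attraction by the shell and repulsion inside the group are then passed on. In [4, § 3] the first constraint is imposed and the unknowns of the second kind are set to $0$. The second constraint is our extension of this approach to negative edges.

### 1.3. An Identity.

The soundness of (1.1) is proved in [3]. We need it in the form of an identity.

**LEMMA 1.1.** *For every solution and every real function $\delta$ on unordered pairs,*
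$$\begin{aligned}\Delta(\delta)={}&\sum_{e\in E_s}\omega_e\delta_e+\sum_{v\in U}\sum_{f\in C(v)}\Bigl(\bar\omega_{fv}-\sum_{h\in P(v)}|\omega_h^{f,v}|\Bigr)\delta_{fv}\\&+\sum_{v\in U}\sum_{f\in C(v)}\sum_{h\in P(v)}\Bigl(|\omega_h^{f,v}|\,\delta_{fv}+\omega_h^{f,v}(\delta_{hv}-\delta_{hf})\Bigr).\end{aligned}\tag{1.3}$$
*In particular, if a solution exists, the collapse is valid.*

*Proof.* Let $v\in U$ and $h\in C(v)\cup P(v)$, and consider the coefficient of $\delta_{hv}$ on the right. The terms belonging to $v$ contribute $\bar\omega_{hv}$; for a passenger this is (1.1a). A later node $u$ contributes $-\omega_h^{v,u}-\omega_v^{h,u}$. Together with the first sum, this gives $\omega_{hv}$.

For fixed $s\in S$, the coefficients of the values $\delta_{sf}$, $f\in F_0$, add up to $0$ on both sides. Hence the coefficients of $\delta_{sk}$ agree as well.

If $\delta$ comes from a symmetric weak metric, every term on the right is nonnegative. □

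We call the terms of the last sum in (1.3) *transfer terms*.

### 1.4. Valley Paths.

Let $F_0$ be ordered. A simple path of positive edges is a *valley path* if none of its inner nodes is later than both of its neighbours on the path. Such a path first descends and then ascends, and either part may be empty. A path is *induced* if no positive edge joins two nonconsecutive nodes of it.

**LEMMA 1.2.** *Let $F_0$ be ordered with $k$ first. Suppose there is a routing in which all negative edges use induced valley paths. Then there is a solution with $E_s=\emptyset$ in which the carriers of $v$ are its earlier positive neighbours, or just $k$ if it has none. The solution is monotone if all flows of the shell nodes run from later to earlier nodes.*

*Proof.* For $s\in S$, let $\omega_s^{f,v}$ be the signed flow of $s$ from $v$ to $f$. Flow conservation is (1.1a) for $h=s$.

Start with all other unknowns equal to $0$. Treat each path, carrying an amount $\theta$, as follows. As long as it has at least two edges, let $v$ be its later end, $h$ its other end, and $f$ the neighbour of $v$ on it. Since it is a valley path, $f\in C(v)$. Since it is induced, $h\in P(v)$. Subtract $\theta$ from $\omega_h^{f,v}$ and remove $v$ from the path.

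Every amount that reaches a passenger pair is passed on, so (1.1a) holds. A path through a positive edge $fv$ either raises the left side of (1.1b) by $\theta$ or, if $fv$ is its last remaining edge, lowers the right side by $\theta$. So (1.1b) follows from the capacity constraint of the routing. At a node without earlier positive neighbours, all current weights and all unknowns are $0$. □

## 2. Monotone Solutions.

Throughout this section, all shell edges have nonnegative weights. For $f,g\in F_0$ and $s\in S$ we define *capacities* and *demands* by
$$c_{fg}:=\max\{\omega_{fg},0\},\qquad D_{fg}:=\max\{-\omega_{fg},0\},\qquad c_{sf}:=0,$$
and by $D_{sv}:=\omega_{sv}$ for $v\in U$, $D_{sk}:=0$. For disjoint node sets, $c(\cdot,\cdot)$ and $D(\cdot,\cdot)$ denote the sums over the pairs between them.

Let $W\subseteq U$. Place $W\cup S$ at one point and all other nodes at a second point. This shows that a valid collapse fulfills the *cut condition*
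$$D(W,F\setminus W)\le c(W,F\setminus W)\qquad(W\subseteq U).\tag{2.1}$$

The following consequence of [4] settles the conjecture mentioned above for nonnegative weights.

**PROPOSITION 2.1.** *If all weights are nonnegative, the following are equivalent: the collapse is valid; there is a solution; there is a monotone solution.*

*Proof.* By Lemma 1.1, it suffices to construct a monotone solution from (2.1). The max-flow min-cut theorem gives an acyclic flow on the positive edges that sends $\sum_s\omega_{sv}$ from each $v\in U$ to $k$. As in [4, § 3.2], order the nodes topologically, so that $k$ is first and the flow descends. Decompose the flow into paths, distribute these among the shell nodes, and apply Lemma 1.2. □

### 2.1. Orderings: An Efficient Construction.

We number the group $0,1,\dots,n$ by the *maximum adjacency* rule of Nagamochi and Ibaraki [10]. Node $0$ is $k$. Node $v$ is chosen among the unnumbered nodes so as to maximize
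$$r(v):=c(v,\{0,\dots,v-1\}).$$
The shell nodes are thought of as standing before $0$. The *level* of a pair is
$$\mathrm{lev}(h,v):=\min\{r(u)\mid h<u\le v\}\qquad(0\le h<v).$$
For $s\in S$ we put $\mathrm{lev}(s,v):=\mathrm{lev}(0,v)$ if $v\ge 1$, and $\mathrm{lev}(s,0):=\infty$.

For $t\ge0$, cut the sequence $S,0,1,\dots,n$ in front of every $u\in U$ with $r(u)\le t$. The pieces are the *$t$-blocks*. A pair has level at most $t$ exactly if its nodes lie in different $t$-blocks.

Suppose that the $t$-block of $v$ begins with $j\ge1$. When $j$ was chosen, $v$ was still unnumbered, so $c(v,\{0,\dots,j-1\})\le r(j)\le t$. Hence
$$c\bigl(v,\{h<v\mid\mathrm{lev}(h,v)\le t\}\bigr)\le t\qquad(v\in U,\ t\ge0).\tag{2.2}$$

Let $D[t]$ be the total demand on pairs of level at most $t$.

**LEMMA 2.2.** *The cut condition implies $D[t]\le nt$ for all $t\ge0$.*

*Proof.* Add up (2.1) for all $t$-blocks except the first, and for the union of these blocks. Every pair with nodes in different blocks is counted exactly twice, and no other pair is counted. So $D[t]$ is at most the capacity between different blocks. By (2.2), this capacity is at most $nt$. □

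**LEMMA 2.3.** *If*
$$D[t]\le t\qquad\text{for all }t\ge0,\tag{2.3}$$
*then there is a monotone solution for the maximum adjacency ordering.*

*Proof.* Put $E_s:=\emptyset$ and remove the nodes $v=n,\dots,1$ in turn. The capacities and levels of the remaining pairs stay fixed, while their demands may grow. The weight accumulated on a remaining pair will be $c-D$ inside the group and $D$ on a shell pair. We show that (2.3) can be maintained.

Let $v$ be the last remaining node and $D(v)$ the total demand on pairs containing it. All these pairs have level at most $r(v)$, so $D(v)\le r(v)$.

Let $C(v)$ consist of the nodes $f\in\{0,\dots,v-1\}$ whose *surplus* $\sigma_f:=c_{fv}-D_{fv}$ is nonnegative. Each passenger $h$ has a *deficit* $\eta_h:=D_{hv}-c_{hv}\ge0$. We have
$$\sum_f\sigma_f-\sum_h\eta_h=r(v)-D(v)\ge0.$$
In particular $C(v)\ne\emptyset$, since otherwise node $0$ would have a positive deficit.

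Lay out the deficits as consecutive intervals on the half-line $[0,\infty)$, starting with the latest passenger and ending with the shell nodes. Lay out the surpluses on the same half-line, starting with the latest carrier. Let $y_{hf}$ be the length of the overlap of the intervals of $h$ and $f$. Then
$$\sum_f y_{hf}=\eta_h,\qquad\sum_h y_{hf}\le\sigma_f.$$
Put $\omega_h^{f,v}:=y_{hf}$ for $h\in S$ and $\omega_h^{f,v}:=-y_{hf}$ otherwise. Then (1.1) and (1.2) hold at $v$, and the demand on $hf$ grows by $y_{hf}$.

Fix $t$. Let $R$ be the old demand on pairs of level at most $t$ that do not contain $v$. Let $Y$ be the sum of the $y_{hf}$ with $\mathrm{lev}(h,f)\le t$. We have to prove $R+Y\le t$.

If $t\ge r(v)$, then $R+Y\le R+D(v)=D[t]\le t$.

Now let $t<r(v)$. Let $B$ consist of the nodes before $v$ in its $t$-block, and $B'$ of the other nodes before $v$, shell nodes included. Pairs inside $B$ have level greater than $t$. The intervals of $B$ were laid out first, so the amount $\min\{\eta(B),\sigma(B)\}$ is assigned to pairs inside $B$. Therefore
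$$Y\le\eta(B')+\eta(B)-\min\{\eta(B),\sigma(B)\}.$$

If $\eta(B)\le\sigma(B)$, we obtain $Y\le\eta(B')\le D(v,B')$, and so $R+Y\le D[t]\le t$.

Otherwise we use $\eta(B)-\sigma(B)=D(v,B)-c(v,B)$ together with $c(v,B)\ge r(v)-t$, which follows from (2.2). This gives $Y\le D(v)-r(v)+t$. Since $R+D(v)\le D[r(v)]\le r(v)$, we again obtain $R+Y\le t$. □

**THEOREM 2.4.** *Let the shell edges be nonnegative. If the collapse is valid, or merely (2.1) holds, then $\omega^\lambda$ has a monotone solution for every $\lambda\ge n$. It can be computed with $O(n|F|)$ arithmetic operations.*

*Proof.* Passing to $\omega^\lambda$ preserves the maximum adjacency ordering and multiplies all levels by $\lambda$. By Lemma 2.2, the demand of level at most $t$ is then at most $nt/\lambda\le t$, so Lemma 2.3 applies. The ordering takes $O(n^2)$ operations, and each removal takes $O(|F|)$. □

Condition (2.3) is itself a coincidence test. It has to be checked only for the $n$ values $t=r(v)$.

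### 2.2. A Lower Bound.

Monotone solutions can use valley paths only, in the following sense.

**LEMMA 2.5.** *Let a monotone solution be given, and let $Z$ be a set of positive edges of total weight $\omega(Z)$.*

(a) *If every valley path between the ends of a negative edge $e$ meets $Z$, then $\omega(Z)\ge|\omega_e|$.*

(b) *If every valley path from $k$ to a node $v\in U$ meets $Z$, then $\omega(Z)\ge\omega_{sv}$ for all $s\in S$.*

*Proof.* Let $f,g\in F_0$. Put $\beta_{fg}:=0$ if $fg$ is a positive edge outside $Z$, and $\beta_{fg}:=1$ otherwise. Put $\rho_{fg}:=0$ if $f=g$ or some valley path from $f$ to $g$ avoids $Z$, and $\rho_{fg}:=1$ otherwise. Then $\rho\le\beta$.

No node of a valley path is later than both ends. So for $f,h<v$, a valley path from $h$ to $f$ remains a valley path when a positive edge $fv$ is appended. Hence
$$\rho_{hv}\le\rho_{hf}+\beta_{fv}\qquad(f,h<v).\tag{2.4}$$

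Define $\delta_{fv}:=\beta_{fv}$ for $f\in C(v)$, and $\delta:=\rho$ on the other pairs of the group. For $s\in S$ and $f\in F_0$, define $\delta_{sf}:=-\rho_{kf}$. By (1.2), a transfer term with $h\in F_0$ is at least
$$|\omega_h^{f,v}|\,(\beta_{fv}-\rho_{hv}+\rho_{hf}),$$
and one with $h\in S$ equals
$$\omega_h^{f,v}\,(\beta_{fv}-\rho_{kv}+\rho_{kf}).$$
Both are nonnegative by (2.4). The other terms of (1.3) are nonnegative as well. Since $\rho\le\delta\le\beta$ inside the group,
$$0\le\Delta(\delta)\le\omega(Z)-\sum_{e\text{ negative}}|\omega_e|\rho_e-\sum_{s\in S}\sum_{v\in U}\omega_{sv}\rho_{kv}.$$
Both claims follow. □

**THEOREM 2.6.** *For every $n\ge3$ there is an instance with one shell edge, of positive weight, such that $\omega$ has a solution, but $\omega^\lambda$ has no monotone solution for any $\lambda<n-1$.*

*Proof.* Let $U=\{b,v_1,\dots,v_{n-1}\}$, $S=\{s\}$, and
$$\omega_{kv_i}=1,\qquad\omega_{bv_i}=n(n-2)+1,\qquad\omega_{v_iv_j}=-n\quad(i\ne j),\qquad\omega_{sb}=n-1.$$
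Route each negative edge along $v_i,b,v_j$, and send one unit of the flow of $s$ along each path $b,v_i,k$. This is a routing. For the ordering $k,v_1,b,v_2,\dots,v_{n-1}$, the paths of the negative edges are induced valley paths. So Lemma 1.2 yields a solution for $\omega$.

Now consider a monotone solution for $\omega^\lambda$.

Suppose that two nodes $v_i,v_j$ precede $b$. A valley path from $v_i$ to $v_j$ cannot contain $b$, so it uses the edge $kv_i$. Lemma 2.5(a) gives $\lambda\ge n$.

Suppose that at most one $v_i$ precedes $b$. A valley path starting at $k$ ascends throughout. So the only possible one from $k$ to $b$ is $k,v_i,b$. Lemma 2.5(b) gives $\lambda\ge n-1$. □

### 2.3. Choosing the Partition.

Whenever $\omega^\lambda$ has a monotone solution, its collapse is valid, and so $\omega^{n\lambda}$ fulfills (2.3). The smallest factor for which (2.3) holds therefore approximates the smallest factor that admits a monotone solution within $n$. This can hardly be improved in polynomial time.

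**THEOREM 2.7.** *For every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish between the following cases:*

1. *$\omega$ has a monotone solution;*
2. *$\omega^\lambda$ has no monotone solution for any $\lambda\le n^{1-\varepsilon}$.*

*This holds for valid collapses without shell edges and with polynomially bounded integer weights.*

*Proof.* We reduce from 3-SAT [5]. Let a formula have $p$ variables and $q$ clauses, each containing three different variables.

We first define a directed graph whose $N:=2p+2q$ nodes are called *hubs*. The hubs are the literals and two nodes $a_j,b_j$ for each clause $j$. There is an arc $z\to\bar z$ for every literal $z$. For every literal $z$ of clause $j$, there are arcs $a_j\to z$ and $\bar z\to b_j$. In total there are at most $3N$ arcs.

Put $M:=(4N^2)^{\lceil2/\varepsilon\rceil}$ and replace each arc by $qM$ new nodes, its *leaves*. The head and tail of a leaf are those of its arc. Let $U$ consist of the hubs and the leaves, so that $n\le4N^2M$. The edges are as follows.

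- Each leaf is joined to its tail by a *light* edge of weight $1$, and to its head by an edge of weight $Mn$.
- The kernel is joined to each hub with weight $1$.
- Any two leaves with the same head are joined with weight $-M$.
- Each pair $a_jb_j$ has weight $-M$.

Choose one literal $z$ in each clause $j$. Route $a_jb_j$ along $a_j\to z\to\bar z\to b_j$, spreading it evenly over the leaves of each arc. Route each negative edge between two leaves through their common head. Then a light edge carries at most $1$, and an edge between a leaf and its head carries at most $M(n-1)+1$. So this is a routing and the collapse is valid. All its paths are induced.

Suppose the formula is satisfiable, and choose a true literal in each clause. After $k$, list the $b_j$, the false literals, the true literals and the $a_j$, in this order. Insert all leaves directly after their heads. Then the paths from $a_j$ to $b_j$ descend, and the paths between leaves are valley paths. By Lemma 1.2 we are in case 1.

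Conversely, suppose that $\omega^\lambda$ has a monotone solution with $\lambda\le n^{1-\varepsilon}$. Note that
$$\lambda\le4N^2M^{1-\varepsilon}<\frac M{2N}.$$
Call a leaf *exceptional* if it precedes its head. If two exceptional leaves had the same head, every valley path from the first to the second would begin with the light edge of the first. Lemma 2.5(a) would then give $\lambda\ge M$. So there are at most $N$ exceptional leaves.

Let $Z$ consist of their light edges and the edges at $k$. Its weight is at most $2N\lambda<M$. By Lemma 2.5(a), each pair $a_j,b_j$ is joined by a valley path that avoids $Z$.

This path alternates between hubs and leaves that are not exceptional. Each of these leaves is later than its head, and hence, by the valley property, earlier than its tail. So the path follows the arcs while it descends, and runs against them while it ascends. No arc leaves $b_j$, so the ascending part is empty.

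The only simple directed paths from $a_j$ to $b_j$ are $a_j\to z\to\bar z\to b_j$ with $z$ in clause $j$. So every clause contains a literal $z$ that is later than $\bar z$. Making the later literal of each variable true satisfies the formula. □

### 2.4. Former Results: The Flow Test and Up\*/Down\* Routing.

Coincidence conditions that involve only the weights are given in [7, 8] for nonnegative weights. For arbitrary weights, the flow test of [4, § 4] replaces each negative edge $e$ by two shell edges of weight $|\omega_e|$, one at each end. It then takes absolute values on all shell edges and asks for a flow from the kernel that saturates them.

In contrast to Theorem 2.4, no factor depending only on $n$ is enough for this test. Take the path $k,u,w,v$ with weights $1,M,M$, and put $\omega_{uv}=-M$. The collapse is valid, but the test needs $\lambda\ge2M$. Even if the test is repeated with all kernels and all candidate sets, it can lose a factor linear in $n$.

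**EXAMPLE 2.8.** Let $n\ge4$, and arrange the existing facility $k$ and $n$ new facilities on a cycle. Give weight $2$ to the edges of the cycle and weight $-1$ to the pairs at distance two. Routing each negative edge through the node between its ends shows that the collapse onto $k$ is valid.

Let $\lambda<n/2$. In the flow test, each node of a candidate set requires $2$ units for its negative edges. If the candidate set contains all new facilities, $2n$ units have to pass through two edges of weight $2\lambda$. Otherwise, consider a maximal stretch of the cycle inside the candidate set. It receives at most $2\lambda$ from the kernel and requires at least $2\lambda+2$, since one of its ends is joined to the shell. So the test accepts no collapse at all.

Valley paths are the admissible paths of *up\*/down\* routing*, which Schroeder et al. [12] introduced to avoid deadlocks in communication networks. The first node of the ordering is the root. The *congestion* of a routing is the largest ratio of load to capacity. Hardness results for the related problem of routing along one spanning tree can be found in [1]. We are not aware of earlier worst-case bounds for the best ordering.

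**COROLLARY 2.9.** *Consider undirected capacitated networks with $n+1\ge4$ nodes, a prescribed root, and splittable demands that can be routed with congestion $1$. The maximum adjacency ordering always admits a routing on valley paths with congestion at most $n$. There are instances on which every ordering has congestion at least $n-1$. For every $\varepsilon>0$, the congestion of the best ordering is NP-hard to approximate within $n^{1-\varepsilon}$.*

*Proof.* The proofs of Lemmas 2.2 and 2.3 also apply when a pair has both capacity and demand. Multiply the capacities by $n$ and read the construction backwards. By induction, the amounts $y_{hf}$ are routed on valley paths among the nodes before $v$. Extend these paths by the edge $fv$, and send the amount $\min\{c_{hv},D_{hv}\}$ directly over $hv$. This respects the multiplied capacities.

For a routing on valley paths, the conclusion of Lemma 2.5(a) is obvious. So the proofs of Theorems 2.6 and 2.7 apply, with the shell edge $sb$ replaced by a demand between $k$ and $b$. □

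## 3. Arbitrary Solutions.

We now drop (1.2) and allow shell edges of either sign. Positive edges may be passed on, and a weight may be split into parts of opposite signs. To control all such solutions, we use instances in which no term of (1.3) has any slack.

### 3.1. Tight Instances.

Call $\delta$ *tight* if

- it takes values in $\{1,3/2,2\}$ on the pairs of the group, with value $2$ on the negative edges,
- $|\delta_{sf}-\delta_{sg}|\le\delta_{fg}$ for all $s\in S$ and distinct $f,g\in F_0$, and
- $\Delta(\delta)=0$.

**LEMMA 3.1.** *If $\delta$ is tight, every solution has the following properties.*

(a) *If $\omega_h^{f,v}\ne0$, then $|\delta_{hv}-\delta_{hf}|=\delta_{fv}$.*

(b) *For every negative edge $fg$ there is a node $a\in F_0$ with $\delta_{fa}=\delta_{ag}=1$ for which one of two cases occurs. Either $a$ is the latest of $f,g,a$, and exactly one of $f,g$ is a carrier of $a$. Or the latest of the three is $f$ or $g$, and this node has $a$ as a carrier.*

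*Proof.* Values between $1$ and $2$ always satisfy the triangle inequality. So all terms of (1.3) are nonnegative, and since $\Delta(\delta)=0$, they all vanish. This proves (a).

For (b), regard (1.3) as an identity between linear forms. The pair $fg$ has a negative coefficient on the left. On the right, this can come only from a transfer term with passenger in $F_0$ and nonzero unknown. Such a term is a positive multiple of $\delta_{fa}+\delta_{ag}-\delta_{fg}$ for some $a$. It vanishes at the tight $\delta$, so $\delta_{fa}=\delta_{ag}=1$.

The term belongs to the latest of the three nodes, and the other two are a carrier and a passenger of that node. The pair formed with the carrier has a positive coefficient, so it is not $fg$. This leaves the two cases stated. □

**EXAMPLE 3.2.** The valid collapse of Example 2.8 has no solution at all for $\lambda=1$. A tight $\delta$ is given by $1$ on the cycle, $2$ on the negative edges and $3/2$ elsewhere. Let $v$ be the latest node, and let $f,g$ be its neighbours on the cycle. Applied to the two negative edges at $v$, Lemma 3.1(b) shows that both $f$ and $g$ are carriers of $v$. Applied to $fg$, it shows that only one of them is.

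### 3.2. The Complexity of the Condition.

Call a scheme *standard* if $E_s=\emptyset$ and the carriers of each node are its earlier positive neighbours. This corresponds to the choice of $E_\le$ in [4, § 5].

**THEOREM 3.3.** *Given rational weights, $k$ and $U$, it is NP-complete to decide whether a solution exists. This remains true for valid collapses with integer weights between $-2$ and $3$, and also if only standard schemes are admitted.*

*Proof.* For a fixed scheme, (1.1) is a linear feasibility problem. So the problem is in NP. We reduce from 3-SAT in three steps.

*Step 1: an ordering problem.* A *fan* $(f,g;Q)$ consists of two *ends* $f,g$ and a nonempty set $Q$ of further nodes, its *apexes*. Its edges are $fa$ and $ag$ for $a\in Q$. An ordering *satisfies* the fan if some apex precedes the later end.

A *link* from $u$ to $v$ is a hexagon $u,p_1,p_2,v,p_3,p_4$ with four new nodes $p_i$, together with five fans. Each node of the hexagon except $v$ is the only apex of one of these fans, whose ends are its two neighbours on the hexagon.

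If all five fans are satisfied, $v$ is the latest node of the hexagon, and so $u<v$. Conversely, if $u<v$, we can satisfy them by inserting the new nodes so that $u<p_1<p_2<v$ and $u<p_4<p_3<v$.

For a given formula, take a node $T$ and two nodes $z,z'$ for every literal $z$. Add the following.

- For every literal $z$, a link from $z'$ to $z$.
- For every variable $x$, the fan $(x',\bar x';\{T\})$.
- For every clause $z_1\vee z_2\vee z_3$, five new nodes $f,g,u_1,u_2,u_3$, the fan $(f,g;\{u_1,u_2,u_3\})$, links from $z_i$ to $u_i$, and links from $f$ and from $g$ to $T$.

Suppose an ordering satisfies all fans. Then $T<\max\{x',\bar x'\}<\max\{x,\bar x\}$ for every variable. In every clause, $z_i<u_i<\max\{f,g\}<T$ for some $i$. So the literals before $T$ are consistent and satisfy the formula.

Conversely, given a satisfying assignment, list the nodes in this order:

1. the nodes $z'$ of the true literals, followed by the true literals;
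2. the nodes $u_i$ that belong to true literals, followed by all clause nodes $f,g$;
3. the node $T$;
4. the nodes $z'$ of the false literals, followed by the false literals and the remaining $u_i$.

After the hexagon nodes are inserted, all fans are satisfied.

Let $H$ be the graph formed by the edges of all fans. The two nodes joined by a link are not adjacent in $H$, and the nodes $p_i$ have no neighbours outside their hexagon. It follows that
$$\text{the ends of each fan are nonadjacent, and their common neighbours in }H\text{ are exactly its apexes.}\tag{3.1}$$
Different fans have different pairs of ends, and each edge lies in at most two fans.

*Step 2: the weights.* Let $U$ be the node set of $H$, and let $k$ be a new node.

- An edge $e=uv$ of $H$ has weight $1$ plus the number of fans containing it. It also gets a shell node $s_e$ with $\omega_{s_eu}=1$ and $\omega_{s_ev}=-1$.
- For a fan $\phi=(f,g;Q)$, put $\omega_{fg}=-1$. The fan gets a shell node $s_\phi$ with $\omega_{s_\phi f}=|Q|-1$ and $\omega_{s_\phi g}=1-|Q|$.
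- Every $v\in U$ is joined with weight $1$ to $k$ and to one more shell node $s_0$.

Choose one apex in each fan. Route the negative edge through this apex, and send one unit of the flow of $s_\phi$ through each other apex. Send the flow of $s_e$ along $e$ and the flow of $s_0$ along the edges at $k$. This is a routing, so the collapse is valid.

If some ordering satisfies all fans, put $k$ in front of it and choose in each fan an apex that precedes the later end. The negative edges then use induced valley paths. Lemma 1.2 gives a solution, and its scheme is standard because every node is a positive neighbour of $k$.

*Step 3: every solution satisfies all fans.* Let $\delta$ be $1$ on the edges of $H$, $2$ on the negative edges, and $3/2$ on the other pairs of the group. With the notation of Step 2, put
$$\delta_{s_eu}=-\tfrac12,\quad\delta_{s_ev}=\tfrac12,\qquad\delta_{s_\phi f}=-1,\quad\delta_{s_\phi g}=1,\qquad\delta_{s_0w}=-\tfrac32\quad(w\in U).$$
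All other values on pairs with a shell node are $0$. Then $|\delta_{sf}-\delta_{sg}|\le\delta_{fg}$ holds throughout.

In $\Delta(\delta)$, the edges at $k$ cancel against $s_0$. The extra unit of weight on each edge $e$ cancels against $s_e$. Each fan contributes $2|Q|-2-2(|Q|-1)=0$. So $\delta$ is tight.

Consider any solution and any edge $e$ of $H$. The weights at $s_e$ are not all $0$, so by (1.1a) some $\omega_{s_e}^{f,v}$ is nonzero. On every pair other than $e$, the values of $\delta_{s_e\,\cdot}$ differ by at most $1/2$. By Lemma 3.1(a), therefore, $\{f,v\}=e$. Thus for every edge of $H$, the earlier end is a carrier of the later end.

Now apply Lemma 3.1(b) to the negative edge of a fan. By (3.1), the node $a$ is an apex. If it were later than both ends, both ends would be carriers of $a$, which Lemma 3.1(b) excludes. So the fan is satisfied, and by Step 1 the formula is satisfiable. □

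### 3.3. Former Results.

The closest earlier hardness result is that of Michelot and Plastria [9], who show that the detection of attraction trees is NP-complete. For nonnegative weights and a given candidate set, the flow test of [4] removes the need to search for a tree or a partition. Theorem 3.3 shows that with negative weights the search for a partition is hard again.

Ordering constraints such as those of Step 1 fall under the classification of Bodirsky and Kára [2]. We gave a direct reduction because we need (3.1).

The relation between metric inequalities and routings is due to Iri [6] and to Onaga and Kakusho [11]. In particular, the validity of a given collapse can be decided by a linear program over the triangle inequalities. The hardness proved here therefore lies in the form of the certificate (1.1).

## 4. Conclusions.

Unless P = NP, the polynomial time check of [4, Theorem 3.4] has no counterpart for arbitrary weights, with or without the sign constraints (1.2). Under these constraints and with nonnegative shell edges, the worst-case loss of the best partition lies between $n-1$ and $n$. One ordering, computed from the positive weights alone, achieves the upper bound.

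Two questions remain open. First, we do not know the worst-case factor for solutions without sign constraints. For nonnegative shell edges, we have only shown that $1$ is not enough and that $n$ is. Second, the bounds for monotone solutions concern one kernel and one candidate set. The instance of Theorem 2.6 can be reduced in two steps, first onto $b$ and then onto $k$. Example 2.8 shows that repetition does not remove the linear loss of the flow test, but we have no such bound for repeated monotone solutions.
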